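# Lipschitz and weakly continuous pseudomonotone operators on a Hilbert space are monotone or completely continuous off their zero set

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convergence theorems for nonmonotone variational inequalities often assume that the cost operator is pseudomonotone or quasimonotone, Lipschitz continuous and sequentially weakly continuous on a whole Hilbert space. We prove that such an operator is either monotone, or completely continuous at every point outside the interior of its zero set. In particular, if it is not monotone and vanishes on no ball, then it is uniformly approximated on bounded sets by its finite dimensional compressions. The dichotomy extends to Banach spaces with uniformly convex dual, to polyhedral domains with nonempty interior, and to all moduli of continuity satisfying Osgood's condition. In $\ell^2$ it fails for every concave modulus that violates this condition. If Lipschitz continuity is weakened to uniform continuity, the operator is still a positive multiple of a monotone operator on the set where it is not completely continuous. Examples show that weak continuity and the exception for the zero set cannot be dropped, and that the dichotomy can fail on bounded domains.

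**MSC:** 47H05; 47J20; 65K15; 90C33

**Keywords:** Variational inequalities; Pseudomonotone; Quasimonotone; Sequential weak continuity; Complete continuity; Osgood condition

## 1 Introduction

Consider a real Hilbert space $H$, a nonempty closed convex set $C\subset H$ and an operator $A:H\to H$. The associated variational inequality problem (VIP) asks for

$$x^\dagger\in C\quad\text{with}\quad\langle Ax^\dagger,y-x^\dagger\rangle\ge0\quad\forall y\in C.\tag{1.1}$$

When $A$ is monotone and Lipschitz continuous, a solvable VIP can be treated by the extragradient method of Korpelevich [13], or by the projection and contraction method of He [9]:

$$\begin{cases}y_n=P_C(x_n-\lambda Ax_n),\\ d_n=x_n-y_n-\lambda(Ax_n-Ay_n),\\ x_{n+1}=x_n-\gamma\dfrac{\langle x_n-y_n,d_n\rangle}{\|d_n\|^2}\,d_n.\end{cases}\tag{1.2}$$

Much recent work carries these methods beyond monotone operators. In infinite dimensions, sequential weak continuity of $A$ is commonly used to show that weak cluster points solve the VIP; see Vuong [16], Boţ et al. [2] and Cholamjiak et al. [4]. Jolaoso and Aphane [10] added inertia, a line search and a viscosity step to (1.2), and proved strong convergence under the following hypothesis on the cost operator:

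$$A\text{ is pseudomonotone, Lipschitz continuous and sequentially weakly continuous on }H.\tag{1.3}$$

Related methods have been studied in Banach spaces [11] and for quasimonotone operators [14, 15].

The purpose of (1.3) is to admit problems that are not monotone, so one should ask which problems it admits. The usual source of examples is the product $Ax=b(x)Fx$ of a monotone operator and a positive function. Thus [10, Example 4.2] uses

$$Au=\frac{Fu}{1+\|u\|^2},\qquad (Fu)(t)=\int_0^tu(s)\,ds,\qquad u\in L^2([0,1]).\tag{1.4}$$

Here $F$ is compact. Moreover, (1.4) is not sequentially weakly continuous: for an orthonormal sequence $\{e_k\}$ we have $A(u+e_k)\to Fu/(2+\|u\|^2)$. This raises the question of whether (1.3) allows operators that are far from both the monotone and the compact ones.

In this paper we show that it does not. Our main result, Theorem 3.8, contains the following statement.

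> *If $A$ satisfies (1.3), then either $A$ is monotone, or $Ax_k\to Ax$ in norm whenever $x_k\rightharpoonup x$ and $x$ is not an interior point of $A^{-1}(0)$. The same holds with "quasimonotone" in place of "pseudomonotone".*

For instance, under (1.3) a noncompact Fréchet derivative at a single point forces monotonicity on the whole space. If $H$ is separable, every VIP covered by (1.3) is either monotone or is turned into a VIP with a completely continuous operator by a positive scalar factor. If $H$ is infinite dimensional, a strongly pseudomonotone operator satisfying (1.3) is strongly monotone with the same constant. We also identify the exact continuity requirement: among concave moduli of continuity, the dichotomy holds in $\ell^2$ precisely for those satisfying Osgood's condition.

The closest earlier results that we know derive monotonicity from quasimonotonicity and an additional algebraic structure. An affine quasimonotone map on $\mathbb R^n$ is monotone [12]. An operator is monotone if all its translates $A+f$ are quasimonotone [1]; see [8] for a refinement. Debreu and Koopmans [6] showed that a quasiconvex sum of nonconstant functions of separate variables has at most one nonconvex summand, and Crouzeix and Hassouni [5] developed the analogous theory for products of operators.

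We use the idea behind these results, that an independent variable can cancel the term $\langle Ax,y-x\rangle$. No product structure is assumed here. Instead, weak continuity makes weakly null perturbations act as additional variables. The main difficulty is to show that their effects accumulate. For this we use iterated limits in the manner of spreading models [3].

## 2 Preliminaries

Throughout, $E$ is a real Banach space whose dual $E^*$ is uniformly convex, and $\langle\cdot,\cdot\rangle$ is the duality pairing. In particular, $E$ is reflexive. Examples are Hilbert spaces, which we identify with their duals, and $L^p$ for $1<p<\infty$. Norm and weak convergence are written $\to$ and $\rightharpoonup$, and $t_+=\max\{t,0\}$.

**Definition 2.1** Let $\Omega\subset E$. An operator $A:\Omega\to E^*$ is

(i) monotone if $\langle Ay-Ax,y-x\rangle\ge0$ for all $x,y\in\Omega$, and $\gamma$-strongly monotone ($\gamma>0$) if this holds with $\gamma\|y-x\|^2$ on the right;

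(ii) pseudomonotone if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$, and $\gamma$-strongly pseudomonotone if it implies $\langle Ay,y-x\rangle\ge\gamma\|y-x\|^2$;

(iii) quasimonotone if $\langle Ax,y-x\rangle>0$ implies $\langle Ay,y-x\rangle\ge0$;

(iv) sequentially weakly continuous if $x_k\rightharpoonup x$ in $\Omega$ implies $Ax_k\rightharpoonup Ax$;

(v) completely continuous at $x$ if $x_k\rightharpoonup x$ in $\Omega$ implies $Ax_k\to Ax$, and completely continuous if this holds at every $x\in\Omega$;

(vi) a positive multiple of $F$ if $Ax=b(x)Fx$ for some function $b:\Omega\to(0,\infty)$.

Positive multiples of monotone operators are pseudomonotone, and pseudomonotone operators are quasimonotone. Passing to a positive multiple does not change the solutions of (1.1).

A *modulus* is a continuous nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. We say that $A$ has modulus $\omega$ if $\|Ax-Ay\|\le\omega(\|x-y\|)$ for all $x,y\in\Omega$. Every uniformly continuous operator on a convex set has a modulus. *Osgood's condition* is

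$$\int_0^1\frac{dr}{\omega(r)}=\infty.\tag{2.1}$$

It holds for the Lipschitz modulus $\omega(r)=Lr$.

The next lemma restates uniform convexity of $E^*$.

**Lemma 2.2** *Given $m,\eta>0$, there is $\delta\in(0,m/2)$ such that, for $f,g\in E^*$,*

$$\|f\|,\|g\|\le m+\delta\quad\text{and}\quad\Big\|\frac{f+g}2\Big\|>m-\delta\quad\Longrightarrow\quad\|f-g\|<\eta.$$

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. For a bounded real double sequence, put

$$\operatorname{Lim}a_{kj}=\lim_{k\to\mathcal U}\ \lim_{j\to\mathcal U}a_{kj}.$$

This operation preserves sums, products and non-strict inequalities. Each limit along $\mathcal U$ lies between the corresponding lower and upper limits. For a bounded single sequence, $\operatorname{Lim}a_k=\operatorname{Lim}a_j$.

The following observation is needed only for the examples.

**Lemma 2.3** *Let $e_1,e_2\in H$ be orthonormal, let $A:H\to H$ and let $s_0\in\mathbb R$. Suppose that $\langle A(se_1+te_2),e_2\rangle$ vanishes whenever $s\ge s_0$, but does not vanish identically. Then $A$ is not a positive multiple of a monotone operator.*

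*Proof* Suppose that $A=bF$ with $F$ monotone, and put $F_i(s,t)=\langle F(se_1+te_2),e_i\rangle$. Since $F_2=0$ for $s\ge s_0$, monotonicity gives $F_1(s_0,t)\le F_1(s_0+1,0)$ for all $t$. Choose $y=(y_1,y_2)$ with $F_2(y)\ne0$, so that $y_1<s_0$. Then

$$0\le\big(F_1(s_0,t)-F_1(y)\big)(s_0-y_1)-F_2(y)(t-y_2)\quad\forall t\in\mathbb R.$$

The first term is bounded above, so this is impossible. □

## 3 Main results

We work under the following conditions in this section.

**Assumption 3.1**

A. The set $\Omega\subset E$ is closed and convex with nonempty interior, and $\Omega+V=\Omega$ for a closed subspace $V$ of finite codimension.

B. The operator $A:\Omega\to E^*$ is quasimonotone and sequentially weakly continuous.

C. The operator $A$ has a modulus $\omega$.

*Remark 3.2* Condition A holds for $\Omega=V=E$, which is the case needed for (1.3). It also holds for every finite intersection of closed half-spaces with nonempty interior. No solution of a VIP is assumed to exist.

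Call a sequence *null* if it lies in $V$ and converges weakly to $0$. For $x\in\Omega$, define two quantities in $[0,\infty]$:

$$\begin{aligned}\nu(x)&=\sup\Big\{\limsup_{k\to\infty}\langle A(x+u_k),w_k\rangle:\ \{u_k\},\{w_k\}\text{ null},\ \|w_k\|\le1\Big\},\\ \rho(x)&=\sup\Big\{\limsup_{k\to\infty}\|A(x+u_k)-Ax\|:\ \{u_k\}\text{ null}\Big\}.\end{aligned}$$

By scaling and changing signs, for null sequences with $\|w_k\|\le M$, $M>0$, we have

$$\limsup_{k\to\infty}|\langle A(x+u_k),w_k\rangle|\le M\nu(x).\tag{3.1}$$

We establish four lemmas about $\nu$ before stating the theorems.

**Lemma 3.3** *Let $x,y\in\Omega$.*

(i) *Suppose that $\{u_k\}$ is null and $\|A(x+u_k)-Ax\|\to m$. After passing to a subsequence, there is a null sequence $\{w_k\}$ with $\|w_k\|\le1$ and $\langle A(x+u_k),w_k\rangle\to m/3$. Consequently $\nu\le\rho\le3\nu$.*

(ii) *We have $\nu(x)\le\nu(y)+\omega(\|x-y\|)$. Hence either $\nu\equiv\infty$, or $\nu$ is finite and has modulus $\omega$.*

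(iii) *The operator $A$ is completely continuous at $x$ if and only if $\nu(x)=0$.*

*Proof* Let $\Pi$ be a bounded projection onto $V$. Since $I-\Pi$ has finite rank, $z_k-\Pi z_k\to0$ whenever $z_k\rightharpoonup0$.

(i) Put $f_k=A(x+u_k)-Ax$, so that $f_k\rightharpoonup0$. Choose unit vectors $z_k$ with $\langle f_k,z_k\rangle=\|f_k\|$, and pass to a subsequence with $z_k\rightharpoonup z$. The sequence $w_k=\Pi(z_k-z)/3$ is null, has norm at most $1$ for large $k$, and satisfies $\langle f_k,w_k\rangle\to m/3$. Since $\langle Ax,w_k\rangle\to0$ for every null sequence, all the assertions follow.

(ii) This follows from $\|A(x+u_k)-A(y+u_k)\|\le\omega(\|x-y\|)$.

(iii) If $x_k\rightharpoonup x$ in $\Omega$, then $u_k=\Pi(x_k-x)$ is null and $Ax_k-A(x+u_k)\to0$. Thus complete continuity at $x$ is equivalent to $\rho(x)=0$, and (i) applies. □

**Lemma 3.4** *If $\nu\equiv\infty$, then $A$ is monotone.*

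*Proof* Fix $x,y\in\Omega$ and $\varepsilon>0$, and write

$$a=\langle Ax,y-x\rangle,\qquad a'=\langle Ay,y-x\rangle.\tag{3.2}$$

There are null sequences $\{u_k\},\{w_k\}$ with $\|w_k\|\le1$ and $\langle A(x+u_k),w_k\rangle\to m$, where the finite number $m>0$ can be taken as large as we wish. For $\tau\in\mathbb R$, the points

$$x_k=x+u_k,\qquad y_k=y+u_k+\tau w_k\tag{3.3}$$

lie in $\Omega$. By weak continuity,

$$\langle Ax_k,y_k-x_k\rangle\to a+\tau m.\tag{3.4}$$

Take $\tau=(\varepsilon-a)/m$. The limit in (3.4) is then $\varepsilon$, so for large $k$ quasimonotonicity gives

$$0\le\langle Ay_k,y_k-x_k\rangle=\langle Ay_k,y-x\rangle+\tau\langle Ax_k,w_k\rangle+\tau\langle Ay_k-Ax_k,w_k\rangle.\tag{3.5}$$

Letting $k\to\infty$, we obtain

$$0\le a'-a+\varepsilon+|\tau|\,\omega(\|x-y\|+|\tau|).$$

Now let $m\to\infty$, so that $\tau\to0$, and then let $\varepsilon\to0$. This gives $a'\ge a$. □

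**Lemma 3.5** *If $\nu$ is finite, then*

$$\nu(y)\langle Ax,y-x\rangle+\nu(x)\langle Ay,x-y\rangle\le0\quad\forall x,y\in\Omega.\tag{3.6}$$

*Proof* In the notation (3.2), we must show that $\nu(y)a\le\nu(x)a'$. This is clear if $a\le0\le a'$, and quasimonotonicity excludes $a>0>a'$. Interchanging $x$ and $y$ turns the case $a>0$, $a'\ge0$ into the case $a\le0$, $a'<0$. It therefore suffices to treat the latter, and we may suppose that $\nu(x)>0$.

Choose null sequences with $\|w_k\|\le1$ and $\langle A(x+u_k),w_k\rangle\to m>0$. Define $x_k,y_k$ by (3.3) with $\tau>-a/m\ge0$. By (3.4) and quasimonotonicity, for large $k$,

$$0\le\langle Ay_k,y-x\rangle+\tau\langle Ay_k,w_k\rangle.$$

The sequence $\{y_k-y\}$ is null, so $0\le a'+\tau\nu(y)$. Let $\tau$ decrease to $-a/m$, and then let $m$ approach $\nu(x)$. We get $0\le a'-a\nu(y)/\nu(x)$, as required. □

The next lemma shows that a weakly null perturbation cannot destroy the positivity of $\nu$ at a point where $A$ is nonzero. It is the only step that uses Osgood's condition.

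**Lemma 3.6** *Suppose that (2.1) holds and $\nu$ is finite. Let $x\in\operatorname{int}\Omega$ satisfy $Ax\ne0$ and $\nu(x)>0$. Then $\liminf_{k\to\infty}\nu(x+q_k)>0$ for every null sequence $\{q_k\}$.*

*Proof* Suppose otherwise. After passing to a subsequence, $\nu(x+q_k)\to0$. Let $M>0$ bound $\|q_k\|$. Choose a unit vector $e$ and constants $c,s_0>0$ such that

$$x+se\in\Omega\quad\text{and}\quad\langle A(x+se),e\rangle\ge c\qquad\text{for }|s|\le s_0.$$

For $p=(s,t,r)\in[-s_0,s_0]\times\mathbb R^2$, put $Y_{kj}=x+se+tq_k+rq_j\in\Omega$ and define

$$N(p)=\operatorname{Lim}\nu(Y_{kj}),\qquad B(p)=\operatorname{Lim}\big(\langle AY_{kj},e\rangle,\langle AY_{kj},q_k\rangle,\langle AY_{kj},q_j\rangle\big)\in\mathbb R^3.$$

The function $N$ is nonnegative and continuous by Lemma 3.3(ii). We have

$$B_1(p)\ge c,\qquad|B_3(s,t,r)|\le MN(s,t,0),\qquad N(s,t,0)=N(s,0,t).\tag{3.7}$$

The first relation follows by using weak continuity in $j$ and then in $k$. The second follows from (3.1) at the point $x+se+tq_k$. The third holds because both limits use the same ultrafilter.

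Passing to the limit in (3.6) gives

$$N(p')\,B(p)\cdot(p'-p)+N(p)\,B(p')\cdot(p-p')\le0.$$

Hence, with $W=\{p:N(p)>0\}$,

$$N(p)=0,\quad p'\in\overline W\quad\Longrightarrow\quad B(p)\cdot(p'-p)\le0.\tag{3.8}$$

Since $N(0,0,0)>0$ and $N(0,1,0)=0$, there is a smallest $T>0$ with $N(0,T,0)=0$. Then $(0,T,0)\in\overline W$, and

$$0<N(-\sigma,T,0)\le\omega(\sigma)\qquad\text{for }0<\sigma\le s_0.\tag{3.9}$$

The upper bound comes from Lemma 3.3(ii). If the lower bound failed, (3.8) with $p=(-\sigma,T,0)$ and $p'=(0,T,0)$ would give $\sigma B_1(p)\le0$, contrary to (3.7).

We claim that

$$(0,T,R)\in\overline W\quad\forall R>0.\tag{3.10}$$

Put $\kappa=c/(2M)$. For $0<\varepsilon<s_0$, consider the curve

$$\Gamma(\sigma)=\Big(-\sigma,\ T,\ \kappa\int_\varepsilon^\sigma\frac{d\zeta}{\omega(\zeta)}\Big),\qquad\varepsilon\le\sigma\le s_0.$$

By (3.9), it starts in $W$. Suppose that it first leaves $W$ at $p=\Gamma(\sigma_1)$. Applying (3.8) to $p'=\Gamma(\sigma)$ and letting $\sigma\uparrow\sigma_1$, we obtain $B(p)\cdot\Gamma'(\sigma_1)\ge0$. However, (3.7) and (3.9) give

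$$B(p)\cdot\Gamma'(\sigma_1)=-B_1(p)+\frac{\kappa B_3(p)}{\omega(\sigma_1)}\le-c+\kappa M<0.$$

So the whole curve lies in $W$. Given $R>0$ and $\sigma\in(0,s_0]$, condition (2.1) lets us choose $\varepsilon\in(0,\sigma)$ with $\Gamma(\sigma)=(-\sigma,T,R)$. Letting $\sigma\to0$ proves (3.10).

Finally, take $p=(0,0,T)$. By (3.7), $N(p)=0$. Using (3.8) with $p'=(0,T,R)$ and letting $R\to\infty$, we find $B_3(p)\le0$. On the other hand, $(s,0,0)\in W$ for small $s>0$, and (3.8) gives

$$TB_3(p)\ge sB_1(p)>0.$$

This contradiction proves the lemma. □

Our first theorem holds for an arbitrary modulus.

**Theorem 3.7** *Suppose that Assumption 3.1 holds, and let $D$ be the set of points at which $A$ is not completely continuous. Then $D$ is relatively open in $\Omega$, and there is a continuous function $b:D\to(0,\infty)$ such that $A/b$ is monotone on $D$.*

*Proof* By Lemma 3.3, $D=\{\nu>0\}$, and this set is relatively open. If $\nu\equiv\infty$, take $b=1$ and use Lemma 3.4. Otherwise take $b=\nu$ and divide (3.6) by $\nu(x)\nu(y)$. □

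We now prove the dichotomy.

**Theorem 3.8** *Suppose that Assumption 3.1 holds with a modulus satisfying (2.1), as is the case when $A$ is Lipschitz continuous. Then at least one of the following holds:*

(a) *$A$ is monotone on $\Omega$;*

(b) *$A$ is completely continuous at every point of the closure of $\{x\in\Omega:Ax\ne0\}$.*

*In particular, if $A$ vanishes identically on no ball, then $A$ is monotone or completely continuous.*

*Proof* Suppose that $A$ is not monotone. By Lemmas 3.3 and 3.4, $\nu$ is finite and continuous. Since $\operatorname{int}\Omega$ is dense in $\Omega$, it suffices to prove that $\nu(x)=0$ for every $x\in\operatorname{int}\Omega$ with $Ax\ne0$.

Assume that $\nu(x)>0$ at such a point. Put $m=\rho(x)\in(0,\infty)$ and $\eta=m/20$, and take $\delta$ from Lemma 2.2. By Lemma 3.3(i), there are null sequences $\{u_k\},\{w_k\}$ with $\|w_k\|\le1$ and

$$\|A(x+u_k)-Ax\|\to m'\in(m-\delta,m],\qquad\langle A(x+u_k),w_k\rangle\to\frac{m'}3.\tag{3.11}$$

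Let $U=\sup_k\|u_k\|$.

First we show that a second perturbation has little effect: for every null sequence $\{v_j\}$,

$$\operatorname{Lim}\|A(x+u_k+v_j)-A(x+u_k)\|\le\eta.\tag{3.12}$$

Write $f_k=A(x+u_k)-Ax$ and $g_{kj}=A(x+u_k+v_j)-Ax$. There is $K$ such that $\|g_{kj}\|\le m+\delta$ for all $k,j\ge K$. Otherwise some null sequence $\{u_{k_i}+v_{j_i}\}$ would contradict the definition of $\rho(x)$. Enlarge $K$ so that $m-\delta<\|f_k\|\le m+\delta$ for $k\ge K$. For fixed $k\ge K$ we have $g_{kj}\rightharpoonup f_k$ as $j\to\infty$, and hence

$$\liminf_{j\to\infty}\Big\|\frac{f_k+g_{kj}}2\Big\|\ge\|f_k\|>m-\delta.$$

Lemma 2.2 gives $\|g_{kj}-f_k\|<\eta$ for all large $j$. This proves (3.12).

Next, fix $T>0$ and put

$$q_k=u_k+Tw_k,\qquad v_k=u_k+2Tw_k.$$

Consider the points

$$P=x+u_k+v_j,\qquad Q=x+q_k,\qquad Q'=x+q_j.$$

Adding (3.6) for the pairs $(P,Q)$ and $(P,Q')$, we get

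$$\begin{aligned}&\nu(Q)\langle AP,Q-P\rangle+\nu(Q')\langle AP,Q'-P\rangle\\&\qquad+\nu(P)\big[\langle AQ,P-Q\rangle+\langle AQ',P-Q'\rangle\big]\le0.\end{aligned}\tag{3.13}$$

Let $g=\lim_{k\to\mathcal U}\langle A(x+q_k),w_k\rangle$. Since $P-Q=-Tw_k+v_j$ and $P-Q'=u_k+Tw_j$, we have

$$\operatorname{Lim}\langle AQ,P-Q\rangle=-Tg,\qquad\operatorname{Lim}\langle AQ',P-Q'\rangle=\lim_{k\to\infty}\langle Ax,u_k\rangle+Tg=Tg.$$

The values $\nu(P)$ are bounded, so the last term of (3.13) vanishes in the limit. Moreover, $\operatorname{Lim}\nu(Q)=\operatorname{Lim}\nu(Q')$, and this number is positive by Lemma 3.6. Therefore

$$\operatorname{Lim}\langle AP,Q+Q'-2P\rangle\le0.\tag{3.14}$$

Now $Q+Q'-2P=(Tw_k-u_k)-(u_j+3Tw_j)$. Weak continuity in $j$, followed by (3.11) and (3.1), gives

$$\operatorname{Lim}\langle AP,Tw_k-u_k\rangle\ge\frac{Tm'}3-U\nu(x).$$

For fixed $k$, we have $\langle A(x+u_k),u_j+3Tw_j\rangle\to0$ as $j\to\infty$. Thus (3.12) gives

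$$\operatorname{Lim}\langle AP,u_j+3Tw_j\rangle\le\eta(U+3T).$$

Substituting these estimates in (3.14), we obtain

$$T\Big(\frac{m'}3-3\eta\Big)\le U\big(\nu(x)+\eta\big).$$

Since $T>0$ was arbitrary, $m'\le9\eta$. But $m'>m-\delta>m/2=10\eta$. This contradiction proves (b). □

The following corollary describes the nonmonotone problems admitted by (1.3).

**Corollary 3.9** *Let $A:H\to H$ be quasimonotone, Lipschitz continuous and sequentially weakly continuous, and suppose that $A$ is not monotone.*

(i) *Wherever $A$ is Fréchet differentiable, its derivative is compact.*

(ii) *If $A$ vanishes identically on no ball, then for all $R,\varepsilon>0$ there is an orthogonal projection $P$ of finite rank such that $\|Ax-PAPx\|\le\varepsilon$ for $\|x\|\le R$.*

(iii) *If $H$ is separable, then $A$ is a positive multiple of a completely continuous operator.*

*Proof* (i) If $A'(x)\ne0$, then $x$ is not an interior point of $A^{-1}(0)$, so $A$ is completely continuous at $x$. Let $w_k\rightharpoonup0$ with $\|w_k\|\le1$. Then $A(x+tw_k)\to Ax$ for each $t>0$, so $t\limsup_k\|A'(x)w_k\|=o(t)$ as $t\downarrow0$. Thus $A'(x)w_k\to0$, and $A'(x)$ is compact.

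(ii) By Theorem 3.8, $A$ is completely continuous. Suppose that the assertion fails for some $R,\varepsilon$. Starting from $P_1=0$, choose $x_n$ with $\|x_n\|\le R$ and $\|Ax_n-P_nAP_nx_n\|>\varepsilon$, and let $P_{n+1}$ project onto the span of $P_nH$, $x_n$ and $Ax_n$. The projections $P_n$ converge strongly to a projection $P_\infty$ whose range contains all $x_n$ and $Ax_n$.

Along a subsequence, $x_n\rightharpoonup x$ and $P_nx_n\rightharpoonup P_\infty x=x$. Hence $Ax_n\to Ax$ and $P_nAP_nx_n\to P_\infty Ax=Ax$, a contradiction.

(iii) Let $\{z_i\}$ be dense in the unit sphere and put

$$\beta(x)=\sum_{i\ge1}2^{-i}\min\{1,|\langle Ax,z_i\rangle|\}.$$

This function is sequentially weakly continuous and vanishes exactly where $A$ does. The operator $\beta A$ is completely continuous where $Ax\ne0$, by Theorem 3.8. If $Ax=0$ and $x_k\rightharpoonup x$, then $\beta(x_k)\to0$ and $\{Ax_k\}$ is bounded, so $\beta A$ is completely continuous there too. Finally, $A=b\cdot(\beta A)$, where $b=1/\beta$ off the zero set and $b=1$ on it. □

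The next consequence needs neither Osgood's condition nor a condition on the zero set.

**Corollary 3.10** *Suppose that $E$ is infinite dimensional and Assumption 3.1 holds. If $A$ is $\gamma$-strongly pseudomonotone, then $A$ is $\gamma$-strongly monotone.*

*Proof* Fix $x\in\Omega$. The space $V$ is reflexive and infinite dimensional, so it contains a null sequence of unit vectors $w_k$. Change signs so that $\langle Ax,w_k\rangle\ge0$. Then $\langle A(x+Rw_k),w_k\rangle\ge\gamma R$ for every $R>0$, and so $\nu\equiv\infty$.

In the proof of Lemma 3.4, the left side of (3.5) can now be replaced by $\gamma\|y_k-x_k\|^2$, whose lower limit is at least $\gamma\|y-x\|^2$. The same limits give $a'-a\ge\gamma\|y-x\|^2$. □

*Remark 3.11*

(a) The hypotheses and conclusions of Theorems 3.7 and 3.8 are unchanged by equivalent renorming. Every superreflexive space has an equivalent norm with uniformly convex dual [7], so both theorems hold in all superreflexive spaces.

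(b) These results describe the scope of convergence theorems proved under (1.3) and do not contradict them. If complete continuity fails at even one point where $A$ is nonzero, the problem is monotone and the theory of monotone VIPs applies.

(c) When $\Omega=H$, the feasible set $C$ in (1.1) is arbitrary. We make no assertion about operators that are pseudomonotone only on a general feasible set; see Example 4.1(c).

## 4 Examples

This section shows that the second alternative in Theorem 3.8 occurs and that the hypotheses are needed. All the operators below are pseudomonotone.

*Example 4.1* Let $H=\mathbb R\times H'$ with $H'$ an infinite dimensional Hilbert space. Let $G:H'\to H'$ be monotone, and define

$$A(s,z)=\big(s,\ (1-s^2)_+\,Gz\big).$$

On the strip $|s|<1$, this is a positive multiple of the monotone operator $(s/(1-s^2),Gz)$. Outside the strip it equals the monotone operator $(s,0)$. If $x=(s,z)$ is inside and $y=(s',z')$ is outside, then $\langle Ay,y-x\rangle=s'(s'-s)>0$. Hence $A$ is pseudomonotone on $H$. Its zero set has empty interior. For each of the following choices of $G$, Lemma 2.3 shows that $A$ is not a positive multiple of a monotone operator on $H$.

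(a) Let $Gz=\tanh(\langle z,e\rangle)e$ with $\|e\|=1$. Then $A$ satisfies (1.3) and is completely continuous. So the second alternative contains operators that no rescaling makes monotone.

(b) Let $G$ be the projection onto the unit ball. Then $A$ is Lipschitz continuous but not completely continuous at $(1/2,0)$. So weak continuity cannot be omitted.

(c) Let $G=I$. Then $A$ is sequentially weakly continuous and Lipschitz continuous on bounded sets, but not completely continuous at $(1/2,0)$. So Lipschitz continuity on bounded sets is not enough. For $x=(1,e)$ and $y=(3/4,e/2)$ with $\|e\|=1$, we have $\langle Ax-Ay,x-y\rangle=-3/64$. Thus the dichotomy also fails for Lipschitz operators on the ball of radius $2$.

*Example 4.2* We show that the interior of the zero set must be excluded. On $H=\ell^2$, put

$$\sigma(t)=\operatorname{sgn}(t)\min\{1,(|t|-1)_+\},\qquad\chi_1=1,\qquad\chi_k(x)=\Big(1-\max_{j<k}|x_j|\Big)_+\quad(k\ge2),$$

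and define

$$(Ax)_n=\sigma(x_n)\sum_{k=1}^n2^{k-n}\chi_k(x).$$

Let $F$ be the monotone operator given by $(Fx)_n=2^{-n}\sigma(x_n)$. If $\sup_n|x_n|\le1$, then $Ax=Fx=0$. Otherwise $b(x)=\sum_k2^k\chi_k(x)$ is finite and positive, and $Ax=b(x)Fx$, because $\sigma(x_n)\ne0$ forces $\chi_k(x)=0$ for $k>n$. Hence $A$ is pseudomonotone.

Write $A=\sum_{i\ge0}2^{-i}A_i$, where $(A_ix)_n=\sigma(x_n)\chi_{n-i}(x)$ for $n>i$ and the other coordinates are zero. If $l$ is the first index with $|x_l|\ge1$, only the coordinates $l,\dots,l+i$ of $A_ix$ can be nonzero. Each coordinate function is bounded by $1$ and is $2$-Lipschitz. Thus $\|A_ix\|\le\sqrt{i+1}$ and $A_i$ is $2\sqrt{2i+2}$-Lipschitz, so $A$ is bounded and Lipschitz continuous. Each coordinate of $A$ depends continuously on finitely many variables, so $A$ is sequentially weakly continuous.

However, $A0=0$ and $\|A(2e_k)\|\ge1$, so $A$ is not completely continuous at $0$. It is not monotone either, since $\langle Ax-Ay,x-y\rangle=-1$ for $x=2e_2$ and $y=e_1+3e_2$.

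*Example 4.3* Let $\omega$ be a concave modulus with $\int_0^1dr/\omega(r)<\infty$, such as $\omega(r)=r^\alpha$ with $0<\alpha<1$. We construct a pseudomonotone, sequentially weakly continuous operator on $\ell^2$ with modulus $\omega$ that vanishes only at $0$, is not completely continuous, and is not a positive multiple of a monotone operator. Thus (2.1) is necessary in Theorem 3.8 among concave moduli.

Let $\omega_1=\omega$ on $[0,1]$ and $\omega_1(r)=\omega(1)r$ for $r\ge1$. Then $\omega_1(r)/r$ is nonincreasing. Define $\psi(0)=0$ and

$$\frac1{\psi(r)}=\frac1{\sqrt r}\int_r^\infty\frac{d\zeta}{\sqrt\zeta\,\omega_1(\zeta)}=\int_1^\infty\frac{d\lambda}{\sqrt\lambda\,\omega_1(\lambda r)}\qquad(r>0).$$

The first expression shows that $\psi(r)/\sqrt r$ is nondecreasing and, by Fubini's theorem, that $\int_0^1dr/\psi(r)<\infty$. The second shows that $\psi(r)/r$ is nonincreasing and $\psi\le\omega_1/2$. In particular, $\psi$ is increasing and subadditive, and

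$$\sum_n\psi(r_n)^2\le\psi\Big(\sum_nr_n\Big)^2\qquad(r_n\ge0).\tag{4.1}$$

Define $\varphi:\mathbb R\to[0,\infty)$ by $\int_0^{\varphi(t)}dr/\psi(r)=|t|$. This function is even, convex and continuously differentiable, with $\varphi'(t)=\operatorname{sgn}(t)\psi(\varphi(t))$. Near $0$ we have $\varphi(t)=O(t^2)$ and $\varphi'(t)=O(|t|)$. With $S_0=0$ and $S_n(x)=\sum_{j\le n}\varphi(x_j)$, set

$$\xi_n(x)=\operatorname{sgn}(x_n)\min\{\varphi(x_n),(1-S_{n-1}(x))_+\},\qquad(Ax)_n=\operatorname{sgn}(x_n)\,\psi(|\xi_n(x)|).$$

*Continuity.* Since $\|\xi(x)\|_1\le1$, (4.1) gives $\|Ax\|\le\psi(1)$. As in Example 4.2, $A$ is sequentially weakly continuous. It vanishes only at $0$.

On $\mathbb R^N$, the map $\xi$ is locally Lipschitz. Outside the set of measure zero where some $S_n$ equals $1$, it is differentiable, and (4.1) gives

$$\|\xi'(x)h\|_1\le2\sum_{j:\,S_j(x)<1}\psi(\varphi(x_j))|h_j|\le2\psi(1)\|h\|.$$

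Letting $N\to\infty$, we get $\|\xi(x)-\xi(y)\|_1\le2\psi(1)\|x-y\|$ on $\ell^2$. Subadditivity gives $|(Ax)_n-(Ay)_n|\le2\psi(|\xi_n(x)-\xi_n(y)|)$. By (4.1),

$$\|Ax-Ay\|\le2\psi\big(2\psi(1)\|x-y\|\big).$$

Since $A$ is bounded, $\psi$ is subadditive and $\psi\le\omega$ on $[0,1]$, a positive constant multiple of $A$ has modulus $\omega$.

*Pseudomonotonicity.* We attach to each $x$ a continuous, Gâteaux differentiable convex function $g_x$ with $\nabla g_x(x)=Ax$. If $S_n(x)<1$ for all $n$, let $g_x(y)=\sum_j\varphi(y_j)$. Otherwise let $n$ be the first index with $S_n(x)\ge1$, and put

$$g_x(y)=S_{n-1}(y)+\varphi\big((|y_n|-r)_+\big),$$

where $r\in[0,|x_n|)$ is determined by $g_x(x)=1$.

The sets $K_x=\{y:g_x(y)\le g_x(x)\}$ are totally ordered by inclusion. Indeed, those of the first kind are nested and lie in all those of the second kind. Those of the second kind grow with $r$ for fixed $n$, and each lies in every set with a smaller index $n$. The vector $Ax$ is normal to $K_x$ at $x$, and for $x\ne0$ it generates the normal cone.

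Let $\langle Ax,y-x\rangle\ge0$. If $K_x\subset K_y$ or $y=0$, then $\langle Ay,y-x\rangle\ge0$. Otherwise $K_y\subset K_x$ and $x,y\ne0$. For $z\in K_y$,

$$\langle Ax,z-y\rangle\le\langle Ax,z-x\rangle\le0.$$

Thus $Ax$ is a nonzero normal to $K_y$ at $y$. It follows that $Ax=\mu Ay$ with $\mu>0$, and again $\langle Ay,y-x\rangle\ge0$.

*Failure of both alternatives.* Choose $s_0>0$ with $\varphi(s_0)=1$. Then $A(s_0e_k)=\psi(1)e_k$, so $A$ is not completely continuous at $0$. Also $(Ax)_2=0$ whenever $x_1\ge s_0$. By Lemma 2.3, $A$ is not a positive multiple of a monotone operator.

## 5 Conclusion

We have shown that a quasimonotone, Lipschitz and sequentially weakly continuous operator on a Hilbert space is monotone or is completely continuous outside the interior of its zero set. The result extends to superreflexive spaces, polyhedral domains with nonempty interior and Osgood moduli. Osgood's condition is sharp among concave moduli, and the exception for the zero set is necessary. Projection methods intended for problems outside both alternatives must therefore relax weak continuity, global Lipschitz continuity, or generalized monotonicity on the whole space. We do not know whether the conclusion of Theorem 3.7 about positive multiples persists for operators that are uniformly continuous only on bounded sets.
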